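\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\hL}{\hat{\Lambda}}
\newcommand{\hx}{\hat{\xi}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}
\title[Unknown Smoothness in Kernel Conjugate Gradient]{The Price of Unknown Smoothness in Kernel Conjugate Gradient for Gaussian Functional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kernel conjugate gradient for functional linear regression is rate optimal when it is stopped at a residual threshold that depends on the smoothness of the slope. We ask whether this dependence can be removed. We assume Gaussian predictors and noise and regularly spaced, polynomially decaying eigenvalues. We allow every stopping rule based on the Krylov vectors that the Gram matrix and the responses have generated so far. Even if the covariance, the noise level and all eigenvalues of the Gram matrix are known, no such rule is rate optimal under two different source conditions. We determine the trade-off between the two rates up to constants, in every norm from the RKHS norm to the prediction norm. In the same setting, we find the exact order of the number of iterations that a Krylov method must spend on smooth slopes in order to remain optimal on rough ones.
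\end{abstract}
\maketitle

\section{Introduction}
\noindent
In the functional linear regression (FLR) model \cite{RD}, a real response $Y$ depends on a random curve $X$ through
\[
Y=\int_S X(t)\beta^*(t)\,dt+\epsilon .
\]
Here $S\subset\mathbb{R}^d$ is compact and the noise $\epsilon$ is independent of $X$. The slope $\beta^*$ has to be estimated from $n$ independent copies of $(X,Y)$. In the reproducing kernel Hilbert space (RKHS) approach \cite{YC,CY}, the attainable accuracy is governed by $\Lambda=T^{1/2}CT^{1/2}$, where $T$ is the kernel operator and $C$ is the covariance operator. If the eigenvalues of $\Lambda$ decay like $i^{-1/s}$ and $\beta^*=T^{1/2}\Lambda^{\alpha}g$, the minimax rate in the RKHS norm is $n^{-\alpha/(1+s+2\alpha)}$ \cite{Zhang,GSS2}.

Gupta, Sivananthan and Sriperumbudur \cite{GSS}, building on Blanchard and Kr\"amer \cite{BK}, obtained this rate for the conjugate gradient (CG) method. Their theorem is stated in $L^2$, and its proof bounds the RKHS norm. The iteration is stopped when the residual falls below a multiple of
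\[
\Omega_\alpha=n^{-\frac{1+\alpha}{1+s+2\alpha}} .
\]
This threshold involves the smoothness $\alpha$, which is rarely known. A run of CG produces much more than residual norms, so one may hope that a better rule gives the same result without $\alpha$.

Some adaptive rules for CG are known. Babii, Carrasco and Tsafack \cite{BCT} use a threshold of order $n^{-1/2}$. It is nearly optimal for all $\alpha$ when the eigenvalues are only assumed summable, but its rate does not improve with their decay. In Gaussian inverse problems, Hucker and Rei{\ss} \cite{HR} obtain adaptation from the training error when the effective dimension is at least the square root of the number of observations. In our model the effective dimension is below $n^{1/3}$.

The closest lower bounds are those of Blanchard, Hoffmann and Rei{\ss} \cite{BHR} for truncated singular value decomposition; see also \cite{St}. We take from \cite{BHR} the formulation by filtrations and the plan of hiding a signal beyond the stopping point. There the rule sees the leading spectral coefficients and the total energy of the others. CG mixes all spectral coefficients from its first step, with weights that depend on the eigenvalues, so that argument does not apply.

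In this paper we settle the question for Gaussian models with regularly spaced eigenvalues. A rule may use all Krylov vectors computed so far from the Gram matrix and the responses, all eigenvalues of the Gram matrix, and every feature of the model except $\beta^*$. Let $0<a<\alpha$. In the RKHS norm, we show that a rule that is optimal for smoothness $\alpha$ has at best the rate
\[
n^{-\frac{a}{1+a}\cdot\frac{1+\alpha}{1+s+2\alpha}}
\]
for smoothness $a$. This is slower than the minimax rate by a power of $n$, and the rule of \cite{GSS} attains it. Thus no rule of this kind keeps the optimal rate at $\alpha$ and improves on \cite{GSS} for a rougher class. This is one end of a curve of best pairs of rates, which we determine without logarithmic gaps. Both optimal rates can be had by iterating further and then returning to an earlier iterate, and we find the order of the number of iterations this takes. Our lower bounds do not cover rules with other information, such as validation data or eigenvectors of the Gram matrix.

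The reason for the obstruction is that a run reveals only finitely many moments of a spectral measure. We show that the contribution of a rough component to all these moments can be absorbed at once, either by the noise or by a random smooth slope. Moment matching is a classical source of statistical lower bounds \cite{LNS}, and polynomial extremal problems play a similar role for linear equations \cite{Nem}.

Section~\ref{sec:prelim} describes the algorithm and the class of stopping rules. Section~\ref{sec:main} contains the assumptions, the theorems and their proofs. The lemmas used there are proved in Section~\ref{sec:supp}.

\section{Preliminaries and Notations}\label{sec:prelim}
\noindent
Let $k$ be a continuous positive definite kernel on $S$, let $T$ be its integral operator on $L^2(S)$, and let $C=\E[X\otimes X]$. Put
\[
\hL=\frac1n\sum_{l=1}^n T^{\frac12}X_l\otimes T^{\frac12}X_l,\qquad
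b=\frac1n\sum_{l=1}^nY_lT^{\frac12}X_l,\qquad
\zeta=\frac1n\sum_{l=1}^n\epsilon_lT^{\frac12}X_l .
\]
Let $\xi_1\ge\xi_2\ge\cdots$ be the positive eigenvalues of $\Lambda$, with orthonormal eigenfunctions $e_i$. We work in the closed span of the $e_i$, with the $L^2$ norm $\|\cdot\|$ and coordinates $h_i=\langle h,e_i\rangle$. We write $\beta^*=T^{1/2}f$, so that $b=\hL f+\zeta$. Errors are measured by
\[
\|T^{\frac12}h\|_\gamma=\|\Lambda^\gamma h\|,\qquad 0\le\gamma\le\tfrac12 .
\]
This is the RKHS norm for $\gamma=0$ and the prediction norm for $\gamma=\frac12$. If $Te_i=\tau_ie_i$ with $\tau_i\asymp\xi_i^{2\gamma}$, it is equivalent to the $L^2$ norm.

The $m$th Krylov space is $\mathcal{K}_m=\{T^{1/2}q(\hL)b:\deg q<m\}$. The estimator of \cite{GSS} is $\hat\beta_m=T^{1/2}\hat f_m\in\mathcal K_m$, where $\hat f_m=q_m(\hL)b$ minimizes the residual
\[
R_m=\|b-\hL\hat f_m\|=\|p_m(\hL)b\|,\qquad p_m(x)=1-xq_m(x).
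\]
Once $R_m=0$, the polynomials are kept fixed. The discrepancy rule with threshold $\Omega$ is $m(\Omega)=\min\{m:R_m\le\Omega\}$.

The algorithm is run with the response vector $\by=(Y_1,\dots,Y_n)^\top$ and the Gram matrix $\bG=n^{-1}(\langle X_l,TX_{l'}\rangle)_{l,l'\le n}$. Let $\hx_1\ge\dots\ge\hx_n$ be the eigenvalues of $\bG$, and define
\[
\mathcal F_m=\sigma\big(\by,\bG\by,\dots,\bG^{m+1}\by;\ \hx_1,\dots,\hx_n\big).
\]
A \emph{stopping rule} is a finite stopping time $\hat m$ of the filtration $(\mathcal F_m)$. It may depend on $n$, on $k$, and on the laws of $X$ and $\epsilon$. For every polynomial $p$,
\[
\langle b,p(\hL)b\rangle=n^{-1}\by^\top\bG\,p(\bG)\by .
\]
Hence $\mathcal F_m$ determines $p_0,\dots,p_m$, the residuals and training errors up to step $m$, and the RKHS and in-sample distances between these iterates. It also determines the empirical effective dimension at every scale.

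We shall use spectral coordinates. Let $\Phi h=n^{-1/2}(\langle T^{1/2}X_l,h\rangle)_{l\le n}$, so that $\Phi^*\Phi=\hL$ and $\Phi\Phi^*=\bG$. Under our assumptions $\bG$ is almost surely invertible. Choose orthonormal systems with $\Phi\hat e_i=\hx_i^{1/2}\bu_i$, and let $\hat y_i$ and $\hat\epsilon_i$ be the coordinates of $\by$ and of the noise vector in the basis $(\bu_i)$. Then
\begin{equation}\label{eq:coord}
\hat y_i=(n\hx_i)^{\frac12}\langle f,\hat e_i\rangle+\hat\epsilon_i,\qquad
\langle b,\hat e_i\rangle=(\hx_i/n)^{\frac12}\hat y_i,\qquad
\langle\zeta,\hat e_i\rangle=(\hx_i/n)^{\frac12}\hat\epsilon_i .
\end{equation}
Let $\hat P_j$ be the projection onto $\operatorname{span}\{\hat e_1,\dots,\hat e_j\}$. For $u>0$ put
\[
F_u=1_{[0,u)}(\hL),\qquad |h|_u=\|(I+\hL/u)^{\frac12}h\|,\qquad Z(u)=\|(I+\hL/u)^{-\frac12}\zeta\| .
\]
The function $Z$ is nondecreasing, and
\begin{equation}\label{eq:scale}
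|h|_v\le|h|_u\le(v/u)^{\frac12}|h|_v\qquad(u\le v).
\end{equation}

We need the following known facts about residual polynomials. Put $t_m=|p_m'(0)|$, so that $t_0=0$.

\begin{lemma}[\cite{Hanke,BK}; {\cite[Lemma 2.1]{GSS}}]\label{lem:poly}
Let $m\ge1$ and $R_{m-1}>0$.
\begin{enumerate}
\item All roots of $p_m$ are real and positive. On $[0,1/t_m]$ we have $0\le p_m\le1$ and $0\le q_m\le t_m$.
\item There is $\phi_m:[0,\infty)\to[0,1]$ such that $R_m\le\|\phi_m(\hL)b\|$ and $x^\mu\phi_m(x)\le(2\mu/t_m)^\mu$ for all $x\ge0$ and $\mu>0$.
\item There is a polynomial $\tilde p$ of degree $m-1$ with $\tilde p(0)=1$ and $0\le\tilde p\le1$ on $[0,1/t_{m-1}]$ such that
$t_m-t_{m-1}\le R_{m-1}^2/\|\hL^{1/2}\tilde p(\hL)b\|^2$.
\end{enumerate}
\end{lemma}

The error $h=\hat f_m-f$ satisfies $h=q_m(\hL)\zeta-p_m(\hL)f$ and $\hL h=\zeta-p_m(\hL)b$. As in \cite{BK,GSS}, we use the first identity on the range of $F_v$ and the second on its complement. With Lemma~\ref{lem:poly}(1), this gives
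\begin{equation}\label{eq:error}
\big|\hat f_m-f+F_vp_m(\hL)f\big|_v\le\frac2v\big(Z(v)+R_m\big)\qquad\text{if }vt_m\le1 .
\end{equation}

Finally, $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or $\beta^*$. We write $U=O_P(r)$ if for every $\delta'>0$ there is a constant $A$ such that $\Pb(|U|>Ar)\le\delta'$ for all large $n$, uniformly over the slopes under consideration.

\section{The Main Results}\label{sec:main}
\noindent
The following assumptions are in force from now on.\vspace{1mm}

\noindent\textbf{Assumption 1.} (\textit{Source Condition}) The slope belongs to $\Theta_a$ or to $\Theta_\alpha$, where $0<a<\alpha$ and $\Theta_\mu=\{T^{1/2}\Lambda^\mu g:\|g\|\le1\}$.\vspace{1mm}

\noindent\textbf{Assumption 2.} (\textit{Spacing Condition}) For some $s\in(0,1)$ and all $i\ge1$,
\[
\xi_i-\xi_{i+1}\asymp i^{-1-\frac1s}.
\]
Spacing conditions are common in FLR \cite{HH}. Summation gives $\xi_i\asymp i^{-1/s}$, which is the decay condition of \cite{GSS}.\vspace{1mm}

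\noindent\textbf{Assumption 3.} (\textit{Gaussian Condition}) $X$ is a centered Gaussian element of $L^2(S)$, and $\epsilon\sim N(0,1)$.\vspace{1mm}

The moment conditions of \cite{GSS} then hold. Moreover $s<\frac12$, because $\sum_i\xi_i^{1/2}$ is the trace norm of $C^{1/2}T^{1/2}$, a product of two Hilbert--Schmidt operators.

Fix $\gamma\in[0,\frac12]$ and $\delta\in(0,\frac15)$. An estimator $\hat\beta$ \emph{has rate $r_n$ on $\Theta$} if, for some constant $A$ and all large $n$,
\[
\sup_{\beta^*\in\Theta}\Pb\big(\|\hat\beta-\beta^*\|_\gamma>Ar_n\big)\le\delta .
\]
A stopping rule $\hat m$ has rate $r_n$ if $\hat\beta_{\hat m}$ does. Put
\[
\rho_\mu=n^{-\frac1{1+s+2\mu}},\qquad \nu(\lambda)=\sqrt{\lambda^{1-s}/n},\qquad \Omega_\mu=\rho_\mu^{1+\mu}=\nu(\rho_\mu).
\]
The optimal rate on $\Theta_\mu$ is $\rho_\mu^{\mu+\gamma}$; compare \cite{Zhang,GSS2,BM}. We use only that it is attained, which follows from Lemma~\ref{lem:disc}. The trade-off is described by
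\begin{gather*}
V(\lambda)=\lambda^{\gamma-1}\nu(\lambda),\qquad D(\lambda)=\lambda^{1+\alpha}+\lambda^{\frac s4}\nu(\lambda),\\
\lambda_*=\rho_a^{\kappa},\qquad \kappa=\max\Big\{\frac{1+a}{1+\alpha},\ \frac{2-2s}{2-s}\Big\}.
\end{gather*}
The function $V$ decreases and $D$ increases. We have $V(\rho_\alpha)=\rho_\alpha^{\alpha+\gamma}$, $D(\rho_\alpha)\asymp\Omega_\alpha$ and $D(\lambda_*)\asymp\Omega_a$. The ratios $\Omega_a/\Omega_\alpha$, $\rho_a/\lambda_*$ and $\lambda_*/\rho_\alpha$ are negative powers of $n$. A sequence $\lambda=\lambda(n)$ is called \emph{admissible} if $\lambda_*\lesssim\lambda\le\rho_\alpha$.

\begin{theorem}\label{thm:tradeoff}
Suppose Assumptions 1--3 hold, and let $\lambda$ be admissible.
\begin{enumerate}
\item If a stopping rule has rate $V(\lambda)$ on $\Theta_\alpha$ and rate $r_n$ on $\Theta_a$, then
\[
r_n\gtrsim D(\lambda)^{\frac{a+\gamma}{1+a}} .
\]
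\item Some stopping rule has rate $V(\lambda)$ on $\Theta_\alpha$ and rate $D(\lambda)^{\frac{a+\gamma}{1+a}}$ on $\Theta_a$.
\end{enumerate}
\end{theorem}

At the two ends of this curve, optimality on one class costs a power of $n$ on the other.

\begin{corollary}\label{cor:ends}
Suppose Assumptions 1--3 hold.
\begin{enumerate}
\item Among stopping rules with rate $\rho_\alpha^{\alpha+\gamma}$ on $\Theta_\alpha$, the best rate on $\Theta_a$ is $\Omega_\alpha^{(a+\gamma)/(1+a)}$. For any $c>0$, the rule $m(c\Omega_\alpha)$ attains it, simultaneously for all $a<\alpha$.
\item Among stopping rules with rate $\rho_a^{a+\gamma}$ on $\Theta_a$, the best rate on $\Theta_\alpha$ is $V(\lambda_*)$.
\end{enumerate}
\end{corollary}

The next theorem allows the output to be any element of the Krylov space that has been built. It therefore covers gradient descent, momentum methods, partial least squares, and any selection or averaging of their iterates. Put
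\[
m_*=\lambda_*^{-\frac s{1+2s}}.
\]

\begin{theorem}\label{thm:cost}
Suppose Assumptions 1--3 hold.
\begin{enumerate}
\item Let $\hat m$ be a stopping rule, and let an estimator $\hat\beta\in\mathcal K_{\hat m}$ have rate $\rho_a^{a+\gamma}$ on $\Theta_a$. Then for some $c>0$ and all large $n$,
\[
\sup_{\beta^*\in\Theta_\alpha}\Pb(\hat m>cm_*)>\tfrac14 .
\]
\item There are a stopping rule $\hat m$ and an $\mathcal F_{\hat m}$-measurable index $\hat l\le\hat m$ such that $\hat\beta_{\hat l}$ has rate $\rho_a^{a+\gamma}$ on $\Theta_a$ and rate $\rho_\alpha^{\alpha+\gamma}$ on $\Theta_\alpha$, and $\sup_{\beta^*\in\Theta_\alpha}\Pb(\hat m>\lceil m_*\rceil)\le\delta$ for large $n$.
\end{enumerate}
\end{theorem}

When $\alpha$ is known, Lemma~\ref{lem:test} gives $m(\Omega_\alpha)=O_P(\rho_\alpha^{-s/(1+2s)})$ on $\Theta_\alpha$. This is smaller than $m_*$ by a power of $n$.

The part of the spectrum that $m$ iterations can resolve ends at
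\[
\lambda_m=m^{-2-\frac1s}.
\]
Both lower bounds come from the following statement.

\begin{proposition}\label{prop:hide}
There is $c_*>0$ with the following property. Let $m=m(n)$ be integers such that $\lambda_m$ is admissible. For all large $n$, if a stopping rule satisfies $\Pb(\hat m\le m)\ge\frac34$ for every $\beta^*\in\Theta_\alpha$, then for some $\beta^*\in\Theta_a$,
\[
\Pb\Big(\inf_{\beta\in\mathcal K_{\hat m}}\|\beta-\beta^*\|_\gamma\ge c_*D(\lambda_m)^{\frac{a+\gamma}{1+a}}\Big)\ge\frac12 .
\]
\end{proposition}

For admissible $\lambda$ we abbreviate $D=D(\lambda)$, $\nu=\nu(\lambda)$ and $\eta=D^{1/(1+a)}$. Since $\lambda\le\rho_\alpha$ and $\lambda/\rho_a\to\infty$, we have $\lambda^{1+\alpha}\le\nu=o(\lambda^{1+a})$. Therefore
\begin{equation}\label{eq:sizes}
D\le2\nu=o(n^{-\frac12}),\qquad \rho_a\lesssim\eta=o(\lambda).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
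Write $\lambda=\lambda_m$ and $M=2m+2$. Let $c\in(0,1)$ be a small constant, chosen below, and let $j$ be the first index with $\xi_j\le c\eta$. Then $\xi_j/(c\eta)\to1$ and $n\xi_j^{1+2a}\to\infty$. Constants hidden in this proof depend neither on $c$ nor on the sequence $m$.

We use the event $\mathcal E$ of Lemma~\ref{lem:design}, and the intervals $W_1,\dots,W_M$ and index sets $B_1,\dots,B_M$ of Lemma~\ref{lem:windows}. The interval $W_k$ lies at a distance of order $\lambda k^2$ from zero. On $\mathcal E$ it contains $\hx_i$ for all $i\in B_k$. By \eqref{eq:sizes}, $j$ exceeds all indices in these sets.\vspace{1mm}

\noindent\textit{Step 1: Two priors.}
If $\lambda^{1+\alpha}\le\lambda^{s/4}\nu$, put $B_k'=B_k$ and $\omega=0$. Otherwise let $B_k'$ consist of five elements of $B_k$, and put $\omega=c_1n\lambda^{1+2\alpha}$. Let $f^{(0)}$ have independent coordinates $f_i^{(0)}\sim N(0,\omega/(n\xi_i))$ for $i\in B_1'\cup\dots\cup B_M'$, and let its other coordinates vanish. Put
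\[
f^{(1)}=f^{(0)}+\tfrac12\xi_j^ae_j .
\]
For $0\le\mu\le\alpha$,
\begin{equation}\label{eq:prior}
\E\|\Lambda^{-\mu}f^{(0)}\|^2\lesssim c_1\lambda^{2\alpha-2\mu}\sum_kk^{-2-4\mu}\lesssim c_1\lambda^{2\alpha-2\mu}.
\end{equation}
Fix $c_1$ so small that $T^{1/2}f^{(0)}\in\Theta_\alpha$ with probability at least $0.99$. Taking $\mu=a$ shows that $T^{1/2}f^{(1)}\in\Theta_a$ with probability tending to one. Let $\Pb_0$ and $\Pb_1$ be the joint laws of slope and data under these two priors.\vspace{1mm}

\noindent\textit{Step 2: Reduction to moments of independent coordinates.}
Write $T^{1/2}X_l=\sum_i\xi_i^{1/2}z_{il}e_i$. The vectors $\bz_i=(z_{il})_{l\le n}$ are independent and standard Gaussian, and
\begin{equation}\label{eq:KL}
\bG=\frac1n\sum_i\xi_i\bz_i\bz_i^\top,\qquad \by=\sum_i\xi_i^{\frac12}f_i\bz_i+(\epsilon_l)_{l\le n}.
\end{equation}
For every orthogonal matrix $O$, the pairs $(\bG,\by)$ and $(O\bG O^\top,O\by)$ have the same law. This transformation multiplies the Krylov vectors by $O$ and preserves the eigenvalues. If we average an $\mathcal F_m$-measurable test over $O$, it depends on the Krylov vectors only through their inner products. Hence the total variation distance between $\Pb_0$ and $\Pb_1$ on $\mathcal F_m$ is at most the distance between the two joint laws of the eigenvalues and the moments
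\begin{equation}\label{eq:moments}
\sum_{i=1}^n\hat y_i^2\,\hx_i^{\,l},\qquad 0\le l\le M .
\end{equation}

Replace $\by$ by $\by-\Delta$, where $\Delta=\sum_{i\le j}\xi_i^{1/2}f_i(\bz_i-\sqrt n\,\bu_i)$. Under either prior $\E f_if_{i'}=0$ for $i\ne i'$. Lemma~\ref{lem:vectors} and $s<\frac12$ therefore give
\begin{equation}\label{eq:leak}
\E\big[1_{\mathcal E}\|\Delta\|^2\big]\lesssim\sum_{i\le j}i^2\xi_i\,\E f_i^2\lesssim\E\|f\|^2\to0 .
\end{equation}
Given the design and $f$, the replacement translates a Gaussian vector with identity covariance by $\Delta$. So it changes each law by $o(1)$ in total variation.

In Step 3 we may thus assume that $\hat y_i=(n\xi_i)^{1/2}f_i+\hat\epsilon_i$, and we fix a design in $\mathcal E$. The $\hat y_i$ are now independent. They are $N(0,1+\omega)$ on $B_1',\dots,B_M'$ and $N(0,1)$ on $B_0'=\{j+1,\dots,n\}$. The two hypotheses differ only in the law of $\hat y_j$, and $\E\hat y_j^2\le n\xi_j^{1+2a}$ under both.\vspace{1mm}

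\noindent\textit{Step 3: Absorbing the $j$th coordinate.}
For $0\le k\le M$ put
\[
w_k=\sum_{i\in B_k'}\hat y_i^2,\qquad \sigma_k=\frac1{w_k}\sum_{i\in B_k'}\hat y_i^2\,\delta_{\hx_i}.
\]
The length and direction of an isotropic Gaussian vector are independent. Hence the $w_k$, the $\sigma_k$ and the $\hat y_i$ outside the blocks are all independent. The probability measure $\sigma_k$ is supported in $W_k$, where $W_0=[0,\hx_j]$.

If $\int p\,d\sigma_k=0$, the polynomial $p$ has a root in $W_k$. The $M+1$ intervals are disjoint, so $p\mapsto(\int p\,d\sigma_k)_{k=0}^M$ is a bijection from the polynomials of degree at most $M$ onto $\mathbb R^{M+1}$. Let $L_0,\dots,L_M$ be the preimages of the unit vectors. By the intermediate value theorem, $L_k$ equals $1$ at a point $x_k\in W_k$ and vanishes at a point $x_l\in W_l$ for each $l\ne k$. These points depend on $k$. It follows that
\[
L_0(x)=\prod_{l\ge1}\frac{x_l-x}{x_l-x_0},\qquad
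L_k(x)=\frac{x-x_0}{x_k-x_0}\prod_{l\ge1,\ l\ne k}\frac{x-x_l}{x_k-x_l}\quad(k\ge1).
\]
Put $\ell_k=L_k(\hx_j)$. Then $|\ell_0|\le1$, and Lemma~\ref{lem:windows} gives $|\ell_k|\lesssim\xi_j\lambda^{-1}k^{-5/2}$ for $k\ge1$.

For $\deg p\le M$ we have $p(\hx_j)=\sum_k\ell_k\int p\,d\sigma_k$, and so
\[
\hat y_j^2\,p(\hx_j)+\sum_{k=0}^Mw_k\int p\,d\sigma_k=\sum_{k=0}^M\big(w_k+\hat y_j^2\ell_k\big)\int p\,d\sigma_k .
\]
Thus the $j$th coordinate affects the moments \eqref{eq:moments} exactly as a translation of $(w_0,\dots,w_M)$ does.

For $d\ge5$, the density $\psi$ of $v\chi^2_d$ has Fisher information $\int(\psi')^2/\psi=1/(2v^2(d-4))$. Consequently
\[
\int\big(\sqrt{\psi(x-t)}-\sqrt{\psi(x)}\big)^2dx\le t^2\int\big((\sqrt\psi)'\big)^2\lesssim\frac{t^2}{v^2d}.
\]
The Hellinger distance bounds total variation, and its square is subadditive over products. Conditionally on everything except the $w_k$, the translation therefore changes their law in total variation by at most a constant times
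\[
\hat y_j^2\Big(\frac1n+\frac{\xi_j^2}{\lambda^2(1+\omega)^2}\sum_{k=1}^M\frac{k^{-5}}{|B_k'|}\Big)^{\frac12}
\lesssim\hat y_j^2\Big(\frac1{\sqrt n}+\frac{\xi_j}{nD^2}\Big).
\]
In the first case of Step 1, the last inequality follows from $|B_k|\gtrsim\lambda^{-s}k^{-1-2s}$ and $nD^2\asymp\lambda^{1-s/2}$. In the second case it follows from $nD^2\asymp\lambda\omega$. By \eqref{eq:sizes}, the expectation of the right side is at most
\[
\sqrt n\,\xi_j^{1+2a}+\xi_j^{2+2a}/D^2\le o(1)+c^{2+2a}.
\]
Without the translation, the moments have the same law under both hypotheses. For small $c$ and large $n$, the distance between $\Pb_0$ and $\Pb_1$ on $\mathcal F_m$ is therefore at most $0.1$. Since $\Pb_0(\hat m\le m)\ge0.74$, we obtain
\begin{equation}\label{eq:stops}
\Pb_1(\hat m\le m)\ge0.64 .
\end{equation}

\noindent\textit{Step 4: The space $\mathcal K_m$ misses the rough component.}
We return to the original data under $\Pb_1$ and put $\varphi=\langle f,\hat e_j\rangle$. By \eqref{eq:coord} and \eqref{eq:KL},
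\[
(n\hx_j)^{\frac12}\varphi=\tfrac12(n\xi_j^{1+2a})^{\frac12}+\langle\Delta,\bu_j\rangle .
\]
The first term on the right tends to infinity, and the second tends to zero in probability by \eqref{eq:leak}. Hence, with probability tending to one,
\begin{equation}\label{eq:phi}
\varphi\ge\xi_j^a/4,\qquad |\langle b,\hat e_j\rangle|\le2\hx_j\varphi .
\end{equation}
Now use \eqref{eq:prior} and Lemma~\ref{lem:extra}. There is a constant $A$, independent of $c$, such that with probability at least $0.9$ the event $\mathcal E$ occurs, $\beta^*\in\Theta_a$, \eqref{eq:phi} holds, $\|f^{(0)}\|\le A\lambda^\alpha$, and
\[
|q(\hx_j)|\le A\nu^{-1}\|\hat P_jq(\hL)b\|\qquad\text{whenever }\deg q<m .
\]
On this event let $h=q(\hL)b-f$ with $\deg q<m$, and suppose that $\|\hat P_jh\|<\xi_j^a/8$. Then $\|\hat P_jq(\hL)b\|\le\xi_j^a+A\lambda^\alpha$. By \eqref{eq:sizes},
\[
\hx_j|q(\hx_j)|\le2A\nu^{-1}\big(\xi_j^{1+a}+A\xi_j\lambda^\alpha\big)\le4Ac^{1+a}+o(1)\le\tfrac14
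\]
for small $c$. Then \eqref{eq:phi} gives $|\langle h,\hat e_j\rangle|\ge\varphi/2\ge\xi_j^a/8$, a contradiction.

So $\|\hat P_jh\|\ge\xi_j^a/8$ for all such $q$, and Lemma~\ref{lem:design}(3) gives $\|\Lambda^\gamma h\|\gtrsim(c\eta)^{a+\gamma}$. By \eqref{eq:stops}, this holds together with $\hat m\le m$ and $\beta^*\in\Theta_a$ with $\Pb_1$-probability at least $0.54$. It therefore holds with probability at least $\frac12$ for some fixed $\beta^*\in\Theta_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let $m=\lceil\lambda^{-s/(1+2s)}\rceil$. Then $\lambda_m\le\lambda$ and $\lambda_m\asymp\lambda$, so we may assume $\lambda=\lambda_m$.\vspace{1mm}

\noindent\textit{Proof of (1).}
Let $A$ be the constant in the rate on $\Theta_\alpha$. Put $m'=Km$, where the integer $K$ is so large that Lemma~\ref{lem:late} applies to $m'$ and $c_3V(\lambda_{m'})>AV(\lambda)$. For every $\beta^*\in\Theta_\alpha$ we then have $\Pb(\hat m>m')\le\delta+0.02<\frac14$. The sequence $\lambda_{m'}$ is admissible and $D(\lambda_{m'})\asymp D$. Proposition~\ref{prop:hide} now gives the claim.\vspace{1mm}

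\noindent\textit{Proof of (2).}
Let $\pi$ be the polynomial of Lemma~\ref{lem:test}, and put
\[
Q=\|\pi(\hL)b\|^2-\frac1n\sum_i\hx_i\pi(\hx_i)^2 .
\]
This is a centered residual of the kind used in \cite{St,CW}, and it is $\mathcal F_m$-measurable. By Lemma~\ref{lem:test} we can fix $A_0$ so that $Q\le A_0D^2$ with probability at least $1-\delta/2$ on $\Theta_\alpha$. Define
\begin{equation}\label{eq:rule}
\hat m=\begin{cases}m,&Q\le A_0D^2,\\ \max\{m,m(\Omega_a)\},&Q>A_0D^2.\end{cases}
\end{equation}
We work on an event of probability at least $1-\delta/2$ on which $\mathcal E$ and the finitely many $O_P$ bounds used below hold.

Suppose first that $Q\le A_0D^2$. Lemma~\ref{lem:test} gives $R_m\lesssim\nu$ and $\|\pi(\hL)\hL f\|\lesssim D$. Apply Lemma~\ref{lem:extra} to $p_m$ at the point $-\theta$, where $\theta\asymp\lambda$. Since the roots of $p_m$ are positive,
\[
1+\theta t_m\le p_m(-\theta)\lesssim R_m/\nu\lesssim1 .
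\]
We can therefore choose $v\le\lambda$ with $v\asymp\lambda$, $vt_m\le1$ and $\pi\ge\frac12$ on $[0,v]$. By \eqref{eq:error} and Lemma~\ref{lem:source},
\[
\hat f_m-f=h-F_vp_m(\hL)f,\qquad |h|_v\lesssim\nu/\lambda,\qquad \|F_v\hL f\|\lesssim D .
\]
On $\Theta_\alpha$, Lemma~\ref{lem:source} also gives $\|F_vf\|\lesssim\lambda^\alpha+n^{-1/2}\lesssim\nu/\lambda$. Hence
\begin{equation}\label{eq:smooth}
|\hat f_{\hat m}-f|_\lambda\lesssim\nu/\lambda .
\end{equation}
On $\Theta_a$ we use the smaller scale $\eta$. By \eqref{eq:scale}, \eqref{eq:sizes} and Lemma~\ref{lem:source},
\[
|h|_\eta\lesssim\Big(\frac{\lambda^{-s}}{n\eta}\Big)^{\frac12}\le\frac{\nu(\eta)}\eta\lesssim\eta^a,\qquad
|F_vf|_\eta\lesssim\|F_\eta f\|+\frac{\|F_v\hL f\|}\eta\lesssim\eta^a .
\]
Hence
\begin{equation}\label{eq:rough}
|\hat f_{\hat m}-f|_\eta\lesssim\eta^a .
\end{equation}

Suppose next that $\beta^*\in\Theta_a$ and $Q>A_0D^2$. Lemma~\ref{lem:extra}, applied to $p_m$ at $0$, gives $R_m\gtrsim\nu$. Since $\nu/\Omega_a\to\infty$, we have $\hat m=m(\Omega_a)$. Then \eqref{eq:rough} follows from Lemma~\ref{lem:disc} and $\eta\gtrsim\rho_a$.

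Thus \eqref{eq:smooth} holds on $\Theta_\alpha$ and \eqref{eq:rough} holds on $\Theta_a$, each with probability at least $1-\delta$. Lemma~\ref{lem:design}(2) turns them into the rates $V(\lambda)$ and $\eta^{a+\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
\textit{Proof of (1).} Let $A$ be the constant in the rate on $\Theta_a$, and let $m=\lceil cm_*\rceil$. For every fixed $c>0$ the sequence $\lambda_m$ is admissible. Recall that $D(\lambda_*)\asymp\rho_a^{1+a}$ and that $c_*$ does not depend on $c$. For small $c$ we therefore have $c_*D(\lambda_m)^{(a+\gamma)/(1+a)}>A\rho_a^{a+\gamma}$. The conclusion of Proposition~\ref{prop:hide} is then false, so its hypothesis fails.\vspace{1mm}

\noindent\textit{Proof of (2).} Take the rule \eqref{eq:rule} for $\lambda=\lambda_*$, with $\delta/2$ in place of $\delta$. Then $m=\lceil m_*\rceil$ and $\eta\asymp\rho_a$. Let $l=\min\{m(\Omega_\alpha),\hat m\}$. Following Lepski's method \cite{Lep}, put $\hat l=l$ if
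\[
|\hat f_l-\hat f_{\hat m}|_{\rho_a}\le A_1\rho_a^a,
\]
and $\hat l=\hat m$ otherwise. This choice is $\mathcal F_{\hat m}$-measurable. The rate on $\Theta_a$ follows from \eqref{eq:rough}, the triangle inequality and Lemma~\ref{lem:design}(2).

On $\Theta_\alpha$ we have $R_m=O_P(\nu(\lambda_*))$ and $\nu(\lambda_*)=o(\Omega_\alpha)$. So $l=m(\Omega_\alpha)$ with probability tending to one. By Lemma~\ref{lem:disc} and \eqref{eq:smooth}, the errors of $\hat f_l$ and $\hat f_{\hat m}$ satisfy $|h|_u\lesssim\nu(u)/u$, with $u=\rho_\alpha$ and $u=\lambda_*$ respectively. In both cases \eqref{eq:scale} gives
\[
|h|_{\rho_a}\lesssim\big(u^{-s}/(n\rho_a)\big)^{\frac12}\le\rho_a^a .
\]
For large $A_1$, with probability at least $1-\delta$ we therefore have $\hat l=m(\Omega_\alpha)$ and an error of order $\rho_\alpha^{\alpha+\gamma}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ends}]
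Part (1) follows from Theorem~\ref{thm:tradeoff}(1) with $\lambda=\rho_\alpha$ and from Lemma~\ref{lem:disc}. The rate in (2) is attained by Theorem~\ref{thm:tradeoff}(2) with $\lambda=\lambda_*$. For the lower bound, combine Theorem~\ref{thm:cost}(1) with Lemma~\ref{lem:late} at $m=\lceil cm_*\rceil$. For some $\beta^*\in\Theta_\alpha$, the error is at least a constant times $V(\lambda_*)$ with probability at least $0.23>\delta$.
\end{proof}

Corollary~\ref{cor:ends}(2) is a saturation result. The value of $\lambda_*$ stops changing once $1+\alpha\ge(1+a)(2-s)/(2-2s)$. Further smoothness is then of no use to a rule that is optimal on $\Theta_a$, although CG with known smoothness does not saturate.

As an example, let $k(t,t')=\min\{t,t'\}$ on $[0,1]$ and let $X$ be Brownian motion. Then $\xi_i=((i-\frac12)\pi)^{-4}$, $s=\frac14$, and $\|\cdot\|_{1/4}$ is the $L^2$ norm. For $a=\frac12$ and $\alpha=2$ the optimal $L^2$ rates are $n^{-1/3}$ and $n^{-3/7}$. The best pairs available to a stopping rule run from $(n^{-2/7},n^{-3/7})$ to $(n^{-1/3},n^{-5/14})$.

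In this example even the weaker $L^2$ rate $\rho_\mu^\mu$ stated in \cite{GSS} cannot hold for one stopping rule and all $\mu$. Indeed, $\rho_\alpha^\alpha=V(\lambda)$ for $\lambda=\rho_\alpha^{5/3}$, which is admissible for $a=2$ and large $\alpha$. By Theorem~\ref{thm:tradeoff}, the rate on $\Theta_2$ is then at best $n^{-3/8}\lambda^{21/64}$. For large $\alpha$ this is slower than $\rho_2^2=n^{-8/21}$.

\section{Supplementary Results}\label{sec:supp}
\noindent
Put $N=\lfloor n^{s/(1+s)}\rfloor$. Since $s<\frac12$, we have $N^3/n\to0$. A sequence $u=u(n)$ is called \emph{moderate} if $u\to0$ and $u/\xi_N\to\infty$. All scales used in Section~\ref{sec:main} are moderate, because $\xi_N=o(\rho_a)$. If $\lambda_m$ is moderate, then $m=o(N)$.

Except in Lemma~\ref{lem:disc}, the constants in this section do not depend on the moderate sequence involved. Only the meaning of ``large $n$'' does. We start with the design, using the representation \eqref{eq:KL}.

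\begin{lemma}\label{lem:design}
There are $\varepsilon_n=o(1/N)$ and an event $\mathcal E$, determined by the design, with $\Pb(\mathcal E)\to1$, on which the following hold.
\begin{enumerate}
\item $|\hx_i-\xi_i|\le\varepsilon_n(\xi_i+\xi_N)$ and $\hx_i\lesssim\xi_i$ for all $i\le n$.
\item $\|\Lambda^\gamma h\|\lesssim u^\gamma|h|_u$ for all $h$ and all $u\ge\xi_N$.
\item $\|\hat P_jh\|\lesssim\xi_j^{-\gamma}\|\Lambda^\gamma h\|$ for all $j\le N$ and $h\in\operatorname{ran}\Phi^*+\operatorname{span}\{e_1,\dots,e_j\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two known estimates. The first is from \cite{KL}. Let $\hat\Sigma$ be the sample covariance of $n$ independent centered Gaussian vectors with covariance $\Sigma$, and let $t\ge\operatorname{tr}\Sigma/\|\Sigma\|$. Then $\|\hat\Sigma-\Sigma\|\lesssim\|\Sigma\|(\sqrt{t/n}+t/n)$ with probability at least $1-e^{-t}$. The second is from \cite{DS}. For $n'\ge n$, the singular values of an $n\times n'$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt{n'}$ with probability at least $1-2e^{-t^2/2}$.

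Apply the first estimate to $\Lambda(\Lambda+\xi_NI)^{-1}$ with $t\asymp N$, and to the restriction of $\Lambda$ to the indices $i>5n$ with $t\asymp n$. Apply the second with $n'=4n$ and $n'=5n$. With probability tending to one, and with $\varepsilon_n\asymp\sqrt{N/n}=o(1/N)$,
\begin{gather}
-\varepsilon_n(\Lambda+\xi_NI)\le\hL-\Lambda\le\varepsilon_n(\Lambda+\xi_NI),\label{eq:E1}\\
\frac1n\sum_{n<i\le5n}\bz_i\bz_i^\top\gtrsim I,\qquad
\frac1n\sum_{i\le5n}\bz_i\bz_i^\top\lesssim I,\qquad
\frac1n\sum_{i>5n}\xi_i\bz_i\bz_i^\top\lesssim\xi_nI .\label{eq:E2}
\end{gather}
Let $\mathcal E$ be this event. The min-max principle and \eqref{eq:E1} give the first bound in (1). For the second, remove the first $i-1$ terms from $\bG$ in \eqref{eq:KL} and bound the rest by \eqref{eq:E2}. Part (2) follows from $\hL+uI\ge(1-\varepsilon_n)(\Lambda+uI)$ and $x^{2\gamma}\le u^{2\gamma}(1+x/u)$.

For (3), split $h=h'+h''+h'''$ according to the index ranges $i\le j$, $j<i\le5n$ and $i>5n$. Clearly $\|h'\|\le\xi_j^{-\gamma}\|\Lambda^\gamma h\|$. There is $\mathbf x\in\mathbb R^n$ with $h_i=(\xi_i/n)^{1/2}\langle\bz_i,\mathbf x\rangle$ for all $i>j$. By \eqref{eq:E2},
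\[
\|\Phi h''\|\lesssim\|\Lambda^{\frac12}h''\|,\qquad \|\Phi h'''\|\lesssim\xi_n\|\mathbf x\|\lesssim\|\Lambda^{\frac12}h''\| .
\]
Hence $\|\hat P_j(h''+h''')\|\le\hx_j^{-1/2}\|\Phi(h''+h''')\|\lesssim\xi_j^{-1/2}\|\Lambda^{1/2}h''\|\le\xi_j^{-\gamma}\|\Lambda^\gamma h\|$.
\end{proof}

Throughout the paper, the signs of the eigenvectors are chosen so that $\langle\bz_i,\bu_i\rangle\ge0$.

\begin{lemma}\label{lem:vectors}
For $i\le N$ we have $\E[1_{\mathcal E}\|\bz_i-\sqrt n\,\bu_i\|^2]\lesssim i^2$.
\end{lemma}

\begin{proof}
The matrix $\bG'=\bG-\xi_i\bz_i\bz_i^\top/n$ is independent of $\bz_i$. Label its eigenpairs $(\xi_l',\bu_l')$ in decreasing order by $l\in\{1,\dots,n+1\}\setminus\{i\}$. Compress \eqref{eq:E1} to $e_i^\perp$ and argue as for Lemma~\ref{lem:design}(1). On $\mathcal E$ this gives $|\xi_l'-\xi_l|\le\varepsilon_n(\xi_l+\xi_N)$ and $\xi_l'\lesssim\xi_l$. Assumption 2 implies
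\[
|\xi_i-\xi_l|\gtrsim\max\{\xi_i,\xi_l\}\frac{|i-l|}{\max\{i,l\}}\ge\frac{\max\{\xi_i,\xi_l\}}{2N}.
\]
Since $\varepsilon_n=o(1/N)$, we get $|\hx_i-\xi_l'|\ge|\xi_i-\xi_l|/2$, and therefore $\xi_l'/|\hx_i-\xi_l'|\lesssim i/|i-l|$.

The eigenvalue equation shows that $\bu_i$ is proportional to
\[
\hx_i(\hx_iI-\bG')^{-1}\bz_i=\bz_i+\bG'(\hx_iI-\bG')^{-1}\bz_i .
\]
So on $\mathcal E$,
\[
\big\|\bz_i-\|\bz_i\|\bu_i\big\|^2\le2\operatorname{dist}(\bz_i,\mathbb R\bu_i)^2\lesssim\sum_{l\ne i}\frac{i^2}{(i-l)^2}\langle\bz_i,\bu_l'\rangle^2 .
\]
By independence, the last sum has expectation of order $i^2$. Finally, $\E(\|\bz_i\|-\sqrt n)^2\le2$.
\end{proof}

The next estimates are standard; compare \cite[Section 4]{GSS}.

\begin{lemma}\label{lem:source}
Let $u$ be moderate and $\mu>0$. Then $Z(u)=O_P(\nu(u))$, and on $\Theta_\mu$,
\[
2^{-\mu}\|F_uf\|\le\|(I+\hL/u)^{-\mu}f\|=O_P(u^\mu+n^{-\frac12}).
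\]
If $u\gtrsim\rho_\mu$, the term $n^{-1/2}$ can be omitted.
\end{lemma}

\begin{proof}
On $\mathcal E$, the conditional mean of $Z(u)^2$ given the design is at most $n^{-1}\sum_i\min\{\hx_i,u\}\lesssim\nu(u)^2$. Next, the Gaussian fourth moment bound gives
\[
\E\|(\hL-\Lambda)(\Lambda+uI)^{-1}\|_{HS}^2\le\frac3n\operatorname{tr}(\Lambda)\operatorname{tr}\big(\Lambda(\Lambda+uI)^{-2}\big)\lesssim\frac1{nu^{1+s}}\to0 .
\]
So $\|(\hL+uI)^{-1}(\Lambda+uI)\|\le2$ with probability tending to one. For $\mu\le1$, the Cordes inequality then gives $\|(\hL+uI)^{-\mu}\Lambda^\mu\|\le2$.

For $\mu>1$, the function $x^\mu$ is Lipschitz on bounded intervals. Thus $\|\hL^\mu-\Lambda^\mu\|_{HS}\lesssim\|\hL-\Lambda\|_{HS}=O_P(n^{-1/2})$ on $\mathcal E$, while $\|(I+\hL/u)^{-\mu}\hL^\mu\|\le u^\mu$. The last claim holds because $n^{-1/2}=o(\rho_\mu^\mu)$.
\end{proof}

We now find intervals that contain many eigenvalues and from which polynomials can be extrapolated stably to the origin.

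\begin{lemma}\label{lem:windows}
There is $c_0\in(0,1)$ with the following property. Let $\lambda=\lambda_m$ be moderate, and put $\theta=c_0\lambda$ and $M=2m+2$. For $1\le k\le M$ define
\begin{align*}
W_k&=\big\{x>0:|\sqrt{x/\theta}-(k-\tfrac12)|\le\tfrac1{100}\big\},\\
B_k&=\big\{i:|\sqrt{\xi_i/\theta}-(k-\tfrac12)|\le\tfrac1{200}\big\}.
\end{align*}
For large $n$ we have $|B_k|\ge5$ and $|B_k|\gtrsim\lambda^{-s}k^{-1-2s}$, and on $\mathcal E$ we have $\hx_i\in W_k$ for all $i\in B_k$. Moreover, for any points $x_l\in W_l$ and any $|x|\le\theta$,
\begin{equation}\label{eq:lagrange}
\prod_{1\le l\le M,\ l\ne k}\Big|\frac{x-x_l}{x_k-x_l}\Big|\lesssim k^{-\frac12}.
\end{equation}
\end{lemma}

\begin{proof}
By Assumption 2, the gaps of the sequence $\sqrt{\xi_i/\theta}$ that meet $[k-1,k]$ have length $\lesssim\theta^sk^{1+2s}\lesssim c_0^s$. Also $\theta M^2\to0$. For small $c_0$ this gives the bounds on $|B_k|$. The indices in $B_k$ are below $N$. On $\mathcal E$, replacing $\xi_i$ by $\hx_i$ therefore moves $\sqrt{\xi_i/\theta}$ by at most $2\varepsilon_nM=o(1)$.

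Since $\prod_l(1+\theta/x_l)\lesssim1$, it suffices to prove \eqref{eq:lagrange} for $x=0$. With $r_l=\sqrt{x_l/\theta}$, the product is then $\prod_{l\ne k}r_l^2/|r_l^2-r_k^2|$. Suppose first that $r_l=l-\frac12$ for all $l$. The factors with $l>k$ exceed one, so the product is at most the corresponding infinite product. Differentiating $\cos(\pi t)=\prod_{l\ge1}(1-t^2/r_l^2)$ at $t=r_k$ shows that the latter equals $2/(\pi r_k)$.

Now let each $r_l$ move by at most $1/100$. In this region, the absolute values of the two partial derivatives of $\log(r_l^2/|r_l^2-r_k^2|)$ add up to
\[
\frac{2r_k}{r_l|r_l-r_k|}\le\frac{16k}{l|l-k|}.
\]
Partial fractions give $\sum_{l\ne k}k/(l|l-k|)\le3(1+\log k)$. The logarithm of the product thus changes by at most $0.48(1+\log k)$, which proves \eqref{eq:lagrange}.
\end{proof}

\begin{lemma}\label{lem:extra}
In the setting of Lemma~\ref{lem:windows}, let $j$ be at least the largest index in $B_1$. There is a random variable $\Gamma=O_P(1)$, uniformly over all slopes, such that for all polynomials $p$ of degree at most $m$ and all $|x|\le\theta$,
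\[
|p(x)|\le\Gamma\,\nu(\lambda)^{-1}\|\hat P_jp(\hL)b\| .
\]
\end{lemma}

\begin{proof}
Work on $\mathcal E$ and put $w_k=\sum_{i\in B_k}\hat y_i^2$. Let $x_k$ minimize $|p|$ over $\{\hx_i:i\in B_k\}$. By \eqref{eq:coord},
\[
\|\hat P_jp(\hL)b\|^2\gtrsim\frac\lambda n\sum_kk^2w_kp(x_k)^2 .
\]
Lagrange interpolation, \eqref{eq:lagrange} and the Cauchy--Schwarz inequality give
\[
p(x)^2\lesssim\Big(\sum_kk^{-\frac12}|p(x_k)|\Big)^2\lesssim\frac n\lambda\|\hat P_jp(\hL)b\|^2\sum_k\frac1{k^3w_k}.
\]
Given the design, $w_k$ is noncentral chi-squared with $|B_k|$ degrees of freedom, so the mean of $1/w_k$ is at most $1/(|B_k|-2)$. The last sum does not depend on $p$, and its conditional mean is $\lesssim\lambda^s\sum_kk^{2s-2}\lesssim\lambda^s$.
\end{proof}

In the other direction, degree $m$ suffices to resolve the scale $\lambda_m$. We use the classical device of annihilating the leading eigenvalues and damping the others; compare \cite[Chapter 7]{EHN}.

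\begin{lemma}\label{lem:test}
Let $\lambda=\lambda_m\le\rho_\alpha$ be moderate, and write $D=D(\lambda)$ and $\nu=\nu(\lambda)$. There is a polynomial $\pi$ of degree at most $m$, determined by the $\hx_i$, such that on $\mathcal E$ we have $\pi\ge\frac12$ on $[0,c\lambda]$ for a constant $c>0$. Moreover, the quantities
\[
U=\|\pi(\hL)\hL f\|,\qquad Q=\|\pi(\hL)b\|^2-\frac1n\sum_i\hx_i\pi(\hx_i)^2
\]
have the following properties.
\begin{enumerate}
\item For all slopes, $Q-U^2=O_P(UD+D^2)$, and $R_m^2-Q\lesssim\nu^2$ on $\mathcal E$.
\item On $\Theta_\alpha$ we have $U=O_P(D)$, $Q=O_P(D^2)$ and $R_m=O_P(\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $r\ge1+\alpha$, let $d=\lceil m/(r+1)\rceil$, and define
\[
\pi(x)=\prod_{i<d}\Big(1-\frac x{\hx_i}\Big)\cdot\Big(\frac{\sin d\vartheta}{d\sin\vartheta}\Big)^{2r},\qquad x=\hx_d\sin^2\vartheta .
\]
This is a polynomial of degree $(r+1)(d-1)\le m$ with positive roots and $\pi(0)=1$. On $\mathcal E$ we have $\hx_d/d^2\asymp\lambda$, and hence $|\pi'(0)|\le(d+rd^2/3)/\hx_d\lesssim1/\lambda$. Up to its first root, $\pi(x)\ge1-|\pi'(0)|x$, which gives the bound on $[0,c\lambda]$. Also, $\pi$ vanishes at $\hx_i$ for $i<d$, and $|\pi(x)|\le\min\{1,\hx_d/(d^2x)\}^r$ on $[0,\hx_d]$. So for all $i$,
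\begin{equation}\label{eq:decay}
|\pi(\hx_i)|\lesssim(1+\hx_i/\lambda)^{-r},\qquad \hx_i\pi(\hx_i)^2\lesssim\min\{\xi_i,\lambda\}.
\end{equation}

By \eqref{eq:coord} and \eqref{eq:decay}, given a design in $\mathcal E$, the variable $Q$ has mean $U^2$ and variance
\[
\lesssim\frac{\lambda U^2}n+\frac{\lambda^{2-s}}{n^2}\le U^2D^2+D^4 .
\]
The sum subtracted in $Q$ is $\lesssim\nu^2$, and $R_m\le\|\pi(\hL)b\|$. This proves (1). On $\Theta_\alpha$, \eqref{eq:decay} and Lemma~\ref{lem:source} give
\[
U\lesssim\lambda\|(I+\hL/\lambda)^{-\alpha}f\|=O_P(\lambda^{1+\alpha}+\lambda n^{-\frac12})=O_P(D).
\]
The rest of (2) follows from (1) and $D\le2\nu$.
\end{proof}

The next lemma shows that all late iterates overfit simultaneously.

\begin{lemma}\label{lem:late}
There are $c_2,c_3>0$ with the following property. If $\lambda_m\le c_2\rho_\alpha$ is moderate, then for large $n$ and every $\beta^*\in\Theta_\alpha$,
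\[
\Pb\Big(\inf_{l\ge m}\|\hat\beta_l-\beta^*\|_\gamma\ge c_3V(\lambda_m)\Big)\ge0.98 .
\]
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_m$. By Lemma~\ref{lem:test}, there is $A$ such that $R_m\le A\nu(\lambda)$ with probability at least $0.99$. Let $j$ be the first index with $\xi_j\le A'\lambda$, and put $P=\hat P_{2j}-\hat P_j$. By \eqref{eq:coord} and the law of large numbers, $\|P\zeta\|\gtrsim\nu(A'\lambda)$ with probability tending to one. Fix $A'$ so large that this gives $\|P\zeta\|\ge2A\nu(\lambda)$.

For $l\ge m$ and $h=\hat f_l-f$, we then have $\|P\hL h\|\ge\|P\zeta\|-R_l\ge A\nu(\lambda)$. Hence $\|\hat P_{2j}h\|\gtrsim\nu(\lambda)/\lambda$. The tail $\bar f=\sum_{i>2j}f_ie_i$ satisfies $\|\bar f\|\lesssim\lambda^\alpha$ and $\|\Lambda^\gamma\bar f\|\lesssim\lambda^{\alpha+\gamma}$. Applying Lemma~\ref{lem:design}(3) to $h+\bar f$, we obtain
\[
V(\lambda)\lesssim\|\Lambda^\gamma h\|+\lambda^{\alpha+\gamma}.
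\]
Since $\lambda^{\alpha+\gamma}/V(\lambda)=(\lambda/\rho_\alpha)^{(1+s+2\alpha)/2}$, the last term can be absorbed when $c_2$ is small.
\end{proof}

Finally, we bound the error of the discrepancy rule when its threshold may be too large for the true smoothness. The argument is that of \cite{Hanke,BK,GSS}.

\begin{lemma}\label{lem:disc}
Let $\mu>0$, let $\Omega\gtrsim\Omega_\mu$ with $\Omega\to0$, and put $u=\Omega^{1/(1+\mu)}$. On $\Theta_\mu$,
\[
|\hat f_{m(\Omega)}-f|_u=O_P(u^\mu),\qquad \|\hat\beta_{m(\Omega)}-\beta^*\|_\gamma=O_P\big(\Omega^{\frac{\mu+\gamma}{1+\mu}}\big).
\]
\end{lemma}

\begin{proof}
Note that $u\gtrsim\rho_\mu$, so $\nu(u)\lesssim u^{1+\mu}=\Omega$. Let $v=cu$ with $c\le1$. By Lemma~\ref{lem:source}, with any prescribed probability we have $\|(I+\hL/v)^{-\mu}f\|\le Av^\mu$ and $Z(v)\le A\nu(v)$, where $A$ does not depend on $c$. Fix $c$ so small that
\[
\|F_vb\|\le v\|F_vf\|+\sqrt2\,Z(v)\le\Omega/2 .
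\]
Furthermore, $(I-F_v)b=\hL^{1+\mu}g$ with $\|g\|\lesssim1+v^{-1-\mu}Z(v)\lesssim1$.

Let $m=m(\Omega)$. We claim that $t_m\lesssim1/u$, which is trivial for $m=0$. For $m\ge2$, Lemma~\ref{lem:poly}(2) gives
\[
\Omega/2<R_{m-1}-\|F_vb\|\lesssim t_{m-1}^{-1-\mu}.
\]
So $t_{m-1}\lesssim1/u$, and this also holds for $m=1$. Put $v'=\min\{v,1/t_{m-1}\}\asymp u$. With $\tilde p$ from Lemma~\ref{lem:poly}(3),
\[
R_{m-1}\le\|\tilde p(\hL)b\|\le\|F_{v'}b\|+(v')^{-\frac12}\|\hL^{\frac12}\tilde p(\hL)b\| .
\]
Here $\|F_{v'}b\|\le R_{m-1}/2$. Hence $t_m\le t_{m-1}+4/v'$, which proves the claim.

Now apply \eqref{eq:error} at the scale $\min\{v,1/t_m\}\asymp u$. It gives
\[
|\hat f_m-f|_u\lesssim\frac{Z(v)+\Omega}u+\|F_vf\|\lesssim u^\mu .
\]
The second bound follows from Lemma~\ref{lem:design}(2).
\end{proof}

\end{document}
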